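# The Optimal Order of the Sample Size for Given-Bandwidth Confidence Regions of Multisample, High-Dimensional Mean Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** A given-bandwidth confidence region for a mean vector $\mu$ is a spherical shell: an estimator, together with a statement of its squared error that is accurate to $\pm\delta$. The known procedures take a sample of order $F/\delta$, where $F=\mathrm{tr}(\Sigma^2)^{1/2}$. We find the smallest order of the expected sample size among all sequential procedures that keep their level for every Gaussian population. For any covariance matrix $\Sigma$, over the means with $\mu^T\Sigma\mu\le v$, this order is
$$1+\mathrm{tr}(\Sigma^4)^{1/4}/\delta+(F/\delta)^{4/5}+\min\{F/\delta,\ v/\delta^2\}.$$
One procedure attains it without knowing $\Sigma$ or $v$, and keeps its level in finite samples for all populations that obey a known kurtosis bound. The term with exponent $4/5$ is the price of not knowing $\Sigma$. For $\Sigma=I_p$, $\delta=1$ and $\mu=0$, the usual size $p^{1/2}$ falls to $p^{2/5}$, or to $p^{1/4}$ if $\Sigma$ is known. For isotropic Gaussian data we also find the optimal order over sparse means and, up to a squared logarithm, over every solid orthosymmetric set. In the same model with known variance, the best accuracy of an unbiased loss estimate over an arbitrary set is governed by the minimax risk. Constants depend only on the level, the kurtosis bound and the number of populations.

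## 1 Introduction

Let $\pi_1,\dots,\pi_k$ be independent $p$-variate populations with unknown mean vectors $\mu_i$ and covariance matrices $\Sigma_i$. The target is $\mu=\sum_i b_i\mu_i$, where the $b_i$ are known, fixed and nonzero. Let $x_{ij}$ be the $j$th observation from $\pi_i$. The vectors $y_j=\sum_i b_ix_{ij}$ are i.i.d. with mean $\mu$ and covariance matrix $\Sigma=\sum_i b_i^2\Sigma_i$, which we assume is not zero. Let $\lambda_j$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$, and put
$$F=\mathrm{tr}(\Sigma^2)^{1/2},\qquad H=\mathrm{tr}(\Sigma^4)^{1/4},\qquad F_i=\mathrm{tr}(\Sigma_i^2)^{1/2}.$$

A ball of given radius around the sample mean requires a sample size proportional to $\mathrm{tr}(\Sigma)$, which is out of reach in high dimension. Aoshima and Yata (2011) therefore introduced regions of the form
$$R=\big\{\nu\in\mathbb R^p:\ \big|\,\|c-\nu\|^2-L\,\big|\le\delta\big\},\tag{1}$$
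where the bandwidth $\delta>0$ is given and $c,L$ are statistics.

In this paper a *procedure* is any rule, possibly randomized, that samples the populations sequentially, stops with $N_i$ observations from $\pi_i$, and reports a region (1). Put $N=\max_iN_i\ge1$, so that the total sample size lies between $N$ and $kN$. Fix $\alpha\in(0,1/2)$. A procedure has *level* $\alpha$ for a class of populations if $P(N<\infty,\ \mu\notin R)\le\alpha$ throughout the class.

We refer to three conditions.

**(A-i)** $E\{u^T(x_{ij}-\mu_i)\}^4\le\kappa\,(u^T\Sigma_iu)^2$ for all $u$ and $i$, with a known $\kappa\ge3$.

**(A-ii)** $\lambda_{\max}(\Sigma_i)/F_i\to0$ as $p\to\infty$, for every $i$.

**(A-iii)** $\sum_i\mu^T\Sigma_i\mu/n_i=o(K)$ for the sample sizes $n_i$ in use, where
$$K=2\sum_i\frac{b_i^4F_i^2}{n_i(n_i-1)}+4\sum_{i<j}\frac{b_i^2b_j^2\,\mathrm{tr}(\Sigma_i\Sigma_j)}{n_in_j}.$$

Aoshima and Yata (2015) assume a factor model whose standardized factors have bounded fourth moments and behave as if independent up to order four. That model implies (A-i) for some $\kappa$. They use (A-iii) for inference on $\|\mu\|^2$. For the region (1) they obtain the following, where $z_{\alpha/2}$ is the upper $\alpha/2$ point of $N(0,1)$.

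**Theorem 1** (Aoshima and Yata 2015) *Assume the factor model, (A-ii) and $\delta=o(\min_iF_i)$. With suitable pilot sizes, a two-stage procedure centered at the sample mean has asymptotic coverage at least $1-\alpha$. Moreover $N_i/C_i\to1$ in probability, where*
$$C_i=\frac{\sqrt2\,z_{\alpha/2}}{\delta}\,|b_i|F_i^{1/2}\sum_j|b_j|F_j^{1/2}+1.$$

The total $\sum_iC_i$ is of order $F/\delta$. We ask how many observations the region (1) really needs when the center is free.

Earlier work suggests that $F/\delta$ cannot be improved. For $\Sigma=I_p$, the squared radius of an honest confidence ball cannot fall below the order $p^{1/2}/n$, even at a single point (Li 1989; Cai and Low 2006). Robins and van der Vaart (2006) gave adaptive balls that reach this order. Cai and Guo (2018) found a corresponding barrier in regression for assessing the loss of any estimator that performs well at some point.

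We show that the barrier can be passed by a center that is deliberately inefficient: the midpoint between the sample mean and another estimator. Two lower barriers then take its place, $H/\delta$ and $(F/\delta)^{4/5}$. Both hold at every Gaussian population, and the second arises only when the covariance matrices are unknown. This contrasts with the fixed-width interval for a scalar normal mean, where ignorance of the variance costs only boundedly many observations (Simons 1968).

Several ingredients have precedents. A cancellation at the shrinkage factor $1/2$ can be read from the variance formulas of Beran and Dümbgen (1998) and Bellec and Zhang (2021). Inference from split samples, conditionally on one part, is the approach of Robins and van der Vaart (2006), Kim and Ramdas (2024) and Takatsu and Kuchibhotla (2025). Our variance estimates use the cross data matrices of Yata and Aoshima (2010). Mixtures that hide a mean or a spike are standard in testing (Ingster and Suslina 2003; Cai and Ma 2013). To our knowledge, the sample size orders below and the link to minimax risk in Theorem 7 are new.

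Section 2 gives the procedure and Section 3 the lower bounds. Section 4 combines them. Section 5 treats structured mean vectors and unbiased loss estimation. Proofs are in the Appendix. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$, $\kappa$ and $k$. We write
$$B_0=1+H/\delta,\qquad B=B_0+(F/\delta)^{4/5}.$$

## 2 A Confidence Region Under a Kurtosis Condition

### 2.1 Choice of the Center

Let $f$ be any estimator of $\mu$, and let $\bar y$ be the mean of $M$ further observations. Take
$$c=(\bar y+f)/2,\qquad L=\|\bar y-f\|^2/4.\tag{2}$$
Then
$$\|c-\mu\|^2-L=(\bar y-\mu)^T(f-\mu).\tag{3}$$
Given $f$, this has mean zero and variance $V/M$, where $V=(f-\mu)^T\Sigma(f-\mu)$. The term that is quadratic in the sampling error of $\bar y$ has cancelled. What remains is to certify from the data that $V$ is small.

### 2.2 Estimation of $V$

Let $f_n$, $n\ge1$, be any estimators, with $f_n$ based on $n$ of the $y_j$. A *stage of size $n$* uses $11n$ new vectors $y_j$ and computes the following from disjoint parts of them:

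- the estimate $f=f_n$;
- two means $\bar y_1,\bar y_2$ of $n$ vectors each;
- four matrices $S_l=n^{-1}\sum_{j=1}^nd_{lj}d_{lj}^T$, $l=1,\dots,4$, where each $d_{lj}$ is the difference of two vectors divided by $\sqrt2$.

Define
$$\widehat V=(\bar y_1-f)^TS_1(\bar y_2-f),\qquad \widehat G=|\mathrm{tr}(S_1S_2S_3S_4)|+\{\mathrm{tr}(S_1S_2)\}^2/n.$$
Both can be computed from inner products of the data, without forming a $p\times p$ matrix. The statistic $\widehat V$ is unbiased for $V$ given $f$, and $\widehat G^{1/2}/n$ estimates the size of its error when $V$ is small.

### 2.3 Multistage Procedure

Let $n_0=\lceil2304\kappa^4/\alpha\rceil$, $A=12\kappa$ and $D=192\kappa/\alpha$.

1. Run stages of sizes $n=n_0,2n_0,4n_0,\dots$ until
$$|\widehat V|+\widehat G^{1/2}/n\le An\delta^2.\tag{4}$$
2. Keep $f$ and $n$ from the last stage. Draw $M=\lceil2ADn/\alpha\rceil$ new vectors, and report the region given by Eqs. 1 and 2.

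Let $\rho_n=E(f_n-\mu)^T\Sigma(f_n-\mu)$. Let $n_f$ be the smallest integer such that $\rho_n\le n\delta^2$ for all $n\ge n_f$, with $n_f=\infty$ if there is none.

**Theorem 2** *For any estimators $f_n$, the procedure has level $\alpha$ for all populations satisfying (A-i), and for each of them*
$$E(N)\lesssim B+n_f.$$
*If $\Sigma$ is known, replace $S_1$ by $\Sigma$ in $\widehat V$, and $\widehat G$ by $H^4$. The same conclusions then hold with $B_0$ in place of $B$.*

No condition on $p$, the eigenvalues or $\delta$ is needed. A poor choice of $f_n$ lengthens the sampling but does not affect the level.

*Remark 1* Two choices of $f_n$ can be combined. Run both procedures on the same data, each at level $\alpha/2$, and report the region of the first to finish. By the union bound the level is $\alpha$, and the bound on $E(N)$ holds with the smaller $n_f$. If one choice is the sample mean, then $\rho_n=F^2/n$ and $E(N)\lesssim1+F/\delta$ for every $\mu$.

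## 3 Lower Bounds for the Sample Size

The next result covers all procedures, with any center and any adaptive allocation among the populations. Let $\Theta_v=\{\mu:\mu^T\Sigma\mu\le v\}$ for $v\in[0,\infty]$.

**Theorem 3** *Let the populations be Gaussian with arbitrary covariance matrices $\Sigma_1,\dots,\Sigma_k$. Suppose that a procedure has level $\alpha$ for all Gaussian populations with these covariance matrices. Then:*

(i) *$E(N)\gtrsim B_0$ at every value of $(\mu_1,\dots,\mu_k)$;*

(ii) *$\sup_{\mu\in\Theta_v}E(N)\gtrsim\min\{F/\delta,\ v/\delta^2\}$ for every $v$.*

*If it has level $\alpha$ for all Gaussian populations, then also:*

(iii) *$E(N)\gtrsim(F/\delta)^{4/5}$ at every value of $(\mu_1,\dots,\mu_k)$.*

The exponent $4/5$ has a geometric source. With $n$ observations one cannot detect a shift $\nu$ of the mean in a random direction, with $\|\nu\|^2\asymp F/n$. This stays true when the shift comes with a spike $n^{1/2}\nu\nu^T$ in the covariance matrix. The spike in turn makes the length of $\nu$ uncertain by a fraction $n^{-1/4}$. So the region must contain three collinear points, and a shell can do that only if $\delta\gtrsim n^{-1/4}F/n$.

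## 4 Sample Size Determination

Fix $\Sigma_1,\dots,\Sigma_k$ and a set $\Theta\subset\mathbb R^p$. Define
$$N^*(\Theta)=\inf\ \sup_{\mu\in\Theta}E(N).$$
The supremum is over Gaussian populations with these covariance matrices. The infimum is over procedures that have level $\alpha$ for all Gaussian populations. Define $N_0^*(\Theta)$ in the same way, with the level required only at the given covariance matrices. In both cases the level must hold for all means, not only for those in $\Theta$.

**Theorem 4** *For all $p$, $\Sigma_1,\dots,\Sigma_k$, $\delta$ and $v$,*
$$N^*(\Theta_v)\asymp1+\frac H\delta+\Big(\frac F\delta\Big)^{4/5}+\min\Big\{\frac F\delta,\frac v{\delta^2}\Big\},$$
$$N_0^*(\Theta_v)\asymp1+\frac H\delta+\min\Big\{\frac F\delta,\frac v{\delta^2}\Big\}.$$
*The first order is attained by the procedure of Remark 1 that combines $f_n=0$ with the sample mean. This procedure uses neither $\Sigma$ nor $v$. Its level and its bound on $E(N)$ hold for all populations satisfying (A-i).*

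The origin may be replaced by any prespecified vector. Taking $v=\infty$ shows that $F/\delta$ is the right order in the worst case over $\mu$. When $F/\delta\to\infty$, the order $N^*(\Theta_v)$ is $o(F/\delta)$ if and only if $H/F\to0$ and $v/(F\delta)\to0$. These two conditions follow from (A-ii) and (A-iii), which gives the next result.

**Corollary 1** *Assume the conditions of Theorem 1, (A-i) with a fixed $\kappa$, and (A-iii) at $n_i=C_i$. Then the procedure of Theorem 4 satisfies $E(N)/\sum_iC_i\to0$ as $p\to\infty$.*

For example, let $\Sigma=I_p$, $\delta=1$ and $\mu=0$. The orders of the sample size are as follows.

| Procedure | Order |
|---|---|
| Theorem 1 | $p^{1/2}$ |
| Optimal, covariance matrices unknown | $p^{2/5}$ |
| Optimal, covariance matrices known | $p^{1/4}$ |

*Remark 2* As in Theorem 1, the requirement concerns the bandwidth and not the radius. The quantity $L$ is typically at least of order $\mathrm{tr}(\Sigma)/N$, so there is no conflict with the lower bounds for confidence balls. Our constants were chosen for short proofs and are far too conservative for direct use. We do not determine the sharp constants.

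## 5 Applications

In this section $k=1$, $b_1=1$, and the population is $N_p(\mu,\sigma^2I_p)$. Thus
$$B=1+\sigma^2p^{1/4}/\delta+(\sigma^2p^{1/2}/\delta)^{4/5}.$$
For a nonempty set $\Theta$, let $r_n(\Theta)=\inf_f\sup_{\mu\in\Theta}E\|f-\mu\|^2$ be the minimax risk from $n$ observations.

### 5.1 Sparse Mean Vectors

A gain does not require $\mu$ to be small. Let $\Theta^{(s)}$ be the set of vectors with at most $s$ nonzero coordinates, of any size.

**Theorem 5** *For $1\le s\le p$,*
$$N^*(\Theta^{(s)})\asymp B+\sigma^2\{s\log(ep/s)\}^{1/2}/\delta.$$

### 5.2 General Sets of Mean Vectors

Let $n_\Theta$ be the smallest $n$ with $\sigma^2r_n(\Theta)\le n\delta^2$. Call $\Theta$ *solid orthosymmetric* if $\theta\in\Theta$ and $|\nu_j|\le|\theta_j|$ for all $j$ imply $\nu\in\Theta$. This covers $\ell_q$ balls, hyperrectangles and coordinate ellipsoids centered at the origin.

**Theorem 6** *For every $\Theta$, we have $N^*(\Theta)\lesssim B+n_\Theta$. If $\Theta$ is solid orthosymmetric, then also*
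$$N^*(\Theta)\gtrsim B+n_\Theta/\log^2(ep).$$

We do not know whether the lower bound extends to every $\Theta$.

### 5.3 Unbiased Estimation of the Loss

For unbiased loss estimates, the link with the minimax risk holds over every set and without logarithms. Let $\sigma$ be known and the sample size $n$ be fixed. Call $(c,L)$ *unbiased* if $E_\nu L=E_\nu\|c-\nu\|^2<\infty$ for all $\nu\in\mathbb R^p$. An estimator with its Stein risk estimate (Stein 1981) is the standard example. Put
$$U_n(\Theta)=\inf_{(c,L)\ \mathrm{unbiased}}\ \sup_{\mu\in\Theta}E_\mu\big(\|c-\mu\|^2-L\big)^2.$$

**Theorem 7** *For every nonempty $\Theta\subset\mathbb R^p$ and every $n$,*
$$U_n(\Theta)\ge\sigma^2r_n(\Theta)/n\qquad\text{and}\qquad U_{2n}(\Theta)\le\sigma^2r_n(\Theta)/n.$$

So, up to doubling the sample, the best accuracy with which the loss of some estimator can be assessed without bias is determined by the best accuracy with which $\mu$ can be estimated.

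## Appendix

Throughout, $\eta=(1-2\alpha)/10$, TV is the total variation distance, and $\Sigma^+$ is the Moore–Penrose inverse. For a stage of size $n$, put
$$G=H^4+F^4/n,\qquad g=G^{1/2}/n.$$

**Lemma 1** *Assume (A-i). Then $\mathrm{tr}(S_1S_2)$ and $\mathrm{tr}(S_1S_2S_3S_4)$ have means $F^2$ and $H^4$, and*
$$\mathrm{Var}\{\mathrm{tr}(S_1S_2)\}\le3\kappa^2F^4/n,\qquad \mathrm{Var}\{\mathrm{tr}(S_1S_2S_3S_4)\}\le15\kappa^4G^2/n.$$
*Moreover $E(\widehat V\mid f)=V$ and*
$$\mathrm{Var}(\widehat V\mid f)\le2\kappa V^2/n+2Vg+2\kappa g^2.$$

*Proof* The means follow from independence. Since $\kappa\ge3$, the inequality in (A-i) is preserved by independent sums. It therefore holds for each difference vector $d=d_{lj}$, which has mean zero and covariance matrix $\Sigma$. Write positive semidefinite matrices $P,Q$ as sums of rank-one matrices and apply Schwarz's inequality. This gives
$$E(d^TPd)(d^TQd)\le\kappa\,\mathrm{tr}(P\Sigma)\,\mathrm{tr}(Q\Sigma).\tag{5}$$
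Applying Eq. 5 twice gives $E(d^T\Sigma^md')^4\le\kappa^2\{\mathrm{tr}(\Sigma^{2m+2})\}^2$ for independent $d,d'$ and $m\ge0$.

Each trace is the average of a kernel $h$ over all tuples with one vector from each block. By Hoeffding's decomposition, its variance is at most $\sum_{I\ne\emptyset}n^{-|I|}Eh_I^2$, where $h_I$ is the conditional mean of $h$ given the arguments in $I$.

For $h=(d_1^Td_2)^2$, this bound is at most $2\kappa F^4/n+\kappa^2F^4/n^2$.

For $h=(d_1^Td_2)(d_2^Td_3)(d_3^Td_4)(d_4^Td_1)$ there are five cases up to symmetry.

| $I$ | $h_I$ | Bound on $Eh_I^2$ |
|---|---|---|
| $\{1\}$ | $d_1^T\Sigma^3d_1$ | $\kappa H^8$ |
| $\{1,2\}$ | $(d_1^Td_2)(d_2^T\Sigma^2d_1)$ | $\kappa^2F^2H^6$ |
| $\{1,3\}$ | $(d_1^T\Sigma d_3)^2$ | $\kappa^2H^8$ |
| $\{1,2,3\}$ | $(d_1^Td_2)(d_2^Td_3)(d_3^T\Sigma d_1)$ | $\kappa^3F^4H^4$ |
| $\{1,2,3,4\}$ | $h$ | $\kappa^4F^8$ |

The second row uses Schwarz's inequality and $\mathrm{tr}(\Sigma^6)\le H^6$. The fourth applies Eq. 5 to $d_2$, $d_3$ and $d_1$ in turn. The fifth applies it to $d_2,d_4$ and then to $d_1,d_3$. Since $H^4\le G$ and $F^4\le nG$, each of the 15 terms is at most $\kappa^4G^2/n$.

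Finally, condition on $f$ and put $u=\mu-f$ and $u_l=\bar y_l-f$. Given $u_1,u_2$, the statistic $\widehat V$ has mean $u_1^T\Sigma u_2$ and variance at most $\kappa(u_1^T\Sigma u_1)(u_2^T\Sigma u_2)/n$. Hence
$$\mathrm{Var}(\widehat V\mid f)\le\frac\kappa n\Big(V+\frac{F^2}n\Big)^2+\frac{2u^T\Sigma^3u}n+\frac{H^4}{n^2}.$$
Now use $u^T\Sigma^3u\le H^2V$, $H^2/n\le g$ and $g^2=H^4/n^2+F^4/n^3$. □

*Proof of Theorem 2* We may regard all stages as generated in advance, independently. At the stage of size $n$, put $t=An\delta^2$. Call the stage *bad* if Eq. 4 holds and $V>Dt$.

Suppose first that $g>2t$. Then Eq. 4 implies $\widehat G<G/4$. On the other hand, $\widehat G\ge G/4$ whenever
$$|\mathrm{tr}(S_1S_2)-F^2|\le F^2/4\quad\text{and}\quad|\mathrm{tr}(S_1S_2S_3S_4)-H^4|\le G/4.$$
By Lemma 1 and Chebyshev's inequality, the stage is bad with probability at most $288\kappa^4/n$.

Suppose next that $g\le2t$. If $V>Dt$, then Eq. 4 implies $|\widehat V-V|\ge V/2$, and also $g/V\le g/(Dt)\le1$. By Lemma 1, the stage is bad with probability at most $8\kappa/n+16\kappa g/(Dt)$.

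The ratio $g/t$ falls by a factor of at least 4 from each stage to the next. Its sum over the stages with $g\le2t$ is therefore at most 3. So the probability that some stage is bad is at most
$$576\kappa^4/n_0+48\kappa/D\le\alpha/2.$$
If the last stage is not bad, then $V\le ADn\delta^2$. By Eq. 3 and Chebyshev's inequality, the conditional probability of $\mu\notin R$ is then at most $V/(M\delta^2)\le\alpha/2$. This proves the level.

Now let $n\ge n_*=\max\{n_0,\ n_f,\ H/\delta,\ (F/\delta)^{4/5}\}$. Then $g\le\sqrt2\,n\delta^2$ and $\rho_n\le n\delta^2$. Lemma 1 gives $E|\widehat V|\le2\rho_n+\sqrt{2\kappa}\,g$ and $E\widehat G\le3G$. So the left side of Eq. 4 has mean at most
$$(2+2\sqrt\kappa+\sqrt6)\,n\delta^2\le3\kappa n\delta^2.$$
By Markov's inequality, each such stage fails Eq. 4 with probability at most $1/4$. The expected size of the last stage is thus at most $2n_*\sum_{r\ge0}2^r4^{-r}=4n_*$. Since $N$ is at most a constant times that size, the bound follows.

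If $\Sigma$ is known, the same argument applies with $G=H^4$. In that case $\mathrm{Var}(\widehat V\mid f)\le2Vg+g^2$, and the term $(F/\delta)^{4/5}$ is not needed in $n_*$. □

For the lower bounds, let $\mathcal D$ consist of the first $n$ observations from each population and the randomization. The event $\{N\le n\}$, and the region $R$ on that event, are determined by $\mathcal D$.

Fix means $\mu_i^0$ and put $\mu^0=\sum_ib_i\mu_i^0$. For $\nu-\mu^0$ in the range of $\Sigma$, let $P_\nu$ be the Gaussian model with means
$$\mu_i=\mu_i^0+b_i\Sigma_i\Sigma^+(\nu-\mu^0).$$
Its target is $\nu$. Its likelihood ratio to $P_{\mu^0}$ depends on $\mathcal D$ only through $\bar y=n^{-1}\sum_{j\le n}y_j$.

Let $q=(q_j)$ have entries in $[0,3/5]$, with $q_j=0$ whenever $\lambda_j=0$. Let $Q_q$ be the joint law of $(\nu,\mathcal D)$ under the prior
$$\nu=\mu^0+\sum_j(\lambda_j/n)^{1/2}\theta_je_j,\qquad\theta_j\sim N\big(0,\ q_j/(1-q_j)\big)\ \text{independently}.$$
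The statistics $Z_j=(n/\lambda_j)^{1/2}e_j^T(\bar y-\mu^0)$, for $\lambda_j>0$, are sufficient. They are independent with marginal laws $N(0,1/(1-q_j))$. Given $\mathcal D$, the $\theta_j$ are independent $N(q_jZ_j,q_j)$.

If $q_j\le q_j'\le3/5$ for all $j$, the Kullback–Leibler divergence between the two laws of $Z$ is at most $(25/16)\|q'-q\|^2$. By Pinsker's inequality, the laws of $\mathcal D$ satisfy
$$\mathrm{TV}(Q_q,Q_{q'})\le\|q'-q\|.\tag{6}$$

We use the inequality of Carbery and Wright (2001) in the following form. For a polynomial $\ell$ of degree at most two in a Gaussian vector,
$$P(|\ell|\le t)\le M_0\,t^{1/2}(E\ell^2)^{-1/4},$$
where $M_0$ is an absolute constant.

**Lemma 2** *Suppose that a procedure has level $\alpha$ under every $P_\nu$. If $q_j\le1/2$ for all $j$ and $Q_q(N\le n)\ge1-2\eta$, then*
$$W:=\sum_j\lambda_j^2q_j\lesssim n^2\delta^2.$$

*Proof* Assume $W>0$, and let all sums run over the $j$ with $q_j>0$. Put $\Delta_j=\eta\lambda_jq_j/W^{1/2}$ and $q'=q+\Delta$. Then $\|\Delta\|\le\eta$ and $q_j'\le3/5$.

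Under either prior, consider the event that $N\le n$ and the posterior probability of $\nu\in R$ is below $\eta$. By the level and Markov's inequality, it has probability at most $\alpha/(1-\eta)\le\alpha+\eta$ under that prior. Also, $\sum_j\Delta_j^2Z_j^2/q_j$ has $Q_q$-mean at most $2\eta^2$.

By Eq. 6, the following therefore hold together with $Q_q$-probability at least $1-2\alpha-6\eta>0$:

- $N\le n$;
- both posterior probabilities of $\nu\in R$ are at least $\eta$;
- $\sum_j\Delta_j^2Z_j^2/q_j\le1$.

Fix such an outcome. As a function of $\theta$,
$$\ell=n\big(\|c-\nu\|^2-L\big)=\sum_j\lambda_j(\theta_j-\gamma_j)^2+\text{const}$$
for some numbers $\gamma_j$. By the Carbery–Wright inequality, $(E\ell^2)^{1/2}\le M_1n\delta$ under both posteriors, where $M_1=(M_0/\eta)^2$.

Put $w_j=\gamma_j-q_jZ_j$. The variance of $\ell$ under the first posterior is at least $4\sum_j\lambda_j^2q_jw_j^2$. Hence
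$$2\Big(\sum_j\lambda_j^2q_jw_j^2\Big)^{1/2}\le M_1n\delta.$$
The two posterior means of $\ell$ differ by at most $2M_1n\delta$. By Schwarz's inequality, their difference is
$$\sum_j\lambda_j\big(\Delta_j+\Delta_j^2Z_j^2-2\Delta_jZ_jw_j\big)\ \ge\ \eta W^{1/2}-M_1n\delta.$$
Thus $W^{1/2}\le3M_1n\delta/\eta$. □

**Lemma 3** *Let $0<a<b$. If the values of $x\mapsto\|c-x\|^2$ at $0$, $a\nu$ and $b\nu$ lie in an interval of length $t$, then $a(b-a)\|\nu\|^2\le t$.*

*Proof* We have
$$(1-a/b)\|c\|^2+(a/b)\|c-b\nu\|^2-\|c-a\nu\|^2=a(b-a)\|\nu\|^2.\qquad\square$$

*Proof of Theorem 3* In each part, let $\bar N$ be the expectation or supremum to be bounded. We may assume that it is finite. Put $n=\lceil\bar N/\eta\rceil$. Since $N\ge1$, we have $n\asymp\bar N$. Also $P(N>n)\le\eta$ wherever $E(N)\le\bar N$.

(i) Let $\mu_i^0$ be the given means, and take $q_j=\eta\lambda_j^2/H^2$. Then $\|q\|=\eta$, so Eq. 6 gives $Q_q(N\le n)\ge1-2\eta$. Here $W=\eta H^2$, and Lemma 2 gives $n\gtrsim H/\delta$.

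(ii) Take $\mu_i^0=0$, and $q_j=\min\{1/2,\ \eta nv/(2F^2)\}$ whenever $\lambda_j>0$. The prior mean of $\nu^T\Sigma\nu$ is at most $\eta v$, so $\nu\in\Theta_v$ with probability at least $1-\eta$. Hence $Q_q(N\le n)\ge1-2\eta$. Lemma 2 gives $\min\{F^2,nv\}\lesssim n^2\delta^2$, which is the claim.

(iii) Some $i$ has $b_i^2F_i\ge F/k$. Keep the other populations fixed and regard their data as randomization. After shifting and rescaling, it suffices to treat one population, with $b_1=1$ and mean zero. Let $P_0$ denote this model.

Let $\varepsilon_j$ be independent random signs. For a small $\tau>0$, put
$$\nu=\Big(\frac\tau{nF}\Big)^{1/2}\sum_j\varepsilon_j\lambda_je_j,\qquad\text{so that}\qquad\|\nu\|^2=\frac{\tau F}n.$$
Let $P_{\nu,t}$ be the model $N_p\big((1+t)\nu,\ \Sigma+n^{1/2}\nu\nu^T\big)$. Let $Q$ be the joint law of $(\nu,\mathcal D)$ when $\mathcal D$ is drawn from $P_{\nu,0}$.

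We first show that $\tau=\tau(\alpha)$ can be chosen so that the laws of $\mathcal D$ satisfy
$$\mathrm{TV}(Q,P_0)\le\eta.\tag{7}$$
Under $Q$, the $l$th observation is $z_l+u_l\nu$. Here $z_l\sim N_p(0,\Sigma)$ and $u_l\sim N(1,n^{1/2})$, all independent. Put $a=8/\eta$ and
$$\mathcal U=\Big\{u:\ \|u\|^2\le an^{3/2},\ \Big|\sum_lu_l\Big|\le an\Big\}.$$
By Markov's inequality, $P(u\notin\mathcal U)\le\eta/2$.

Take two independent copies $(\nu,u)$ and $(\nu',u')$. The product of their likelihood ratios has $P_0$-mean $\exp(u^Tu'\,\nu^T\Sigma^+\nu')$. Its average over the signs is
$$\prod_j\cosh\Big(\frac{\tau\lambda_j\,u^Tu'}{nF}\Big)\le\exp\Big\{\frac{\tau^2}2\Big(\frac{u^Tu'}n\Big)^2\Big\}.$$
Fix $u\in\mathcal U$ and leave $u'$ unconditioned. Then $u^Tu'/n$ is normal, with mean at most $a$ in absolute value and variance at most $a$. Hence the $\chi^2$ divergence of $Q(\cdot\mid u\in\mathcal U)$ from $P_0$ is at most
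$$2\big\{e^{\tau^2a^2}(1-2\tau^2a)^{-1/2}-1\big\}.$$
This is at most $\eta^2$ for small $\tau$, and Eq. 7 follows. In particular,
$$Q(N\le n,\ 0\in R)\ge1-\alpha-2\eta.\tag{8}$$

Next let $m=\lceil1/\eta\rceil+1$ and $t_r=\eta n^{-1/4}r/m$ for $r=1,\dots,m$. For $n$ observations, the Kullback–Leibler divergence between $P_{\nu,t_r}$ and $P_{\nu,0}$ is
$$\frac{nt_r^2}2\,\nu^T(\Sigma+n^{1/2}\nu\nu^T)^+\nu\le\frac{n^{1/2}t_r^2}2\le\frac{\eta^2}2.$$
The procedure has level $\alpha$ under $P_{\nu,t_r}$. So Pinsker's inequality gives
$$Q\big(N\le n,\ (1+t_r)\nu\notin R\big)\le\alpha+\eta/2.$$
By Markov's inequality, the probability that $N\le n$ and $R$ misses at least $m-1$ of these $m$ points is at most
$$(\alpha+\eta/2)\,m/(m-1)\le\alpha+2\eta.$$
Together with Eq. 8 and $2\alpha+4\eta<1$, this shows that for some outcome $R$ contains $0$ and two of the points. Lemma 3 gives
$$2\delta\ge\frac{\eta n^{-1/4}}m\cdot\frac{\tau F}n.$$
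Hence $n\gtrsim(F/\delta)^{4/5}$. □

*Proofs of Theorem 4 and Corollary 1* For $f_n=0$ and $\mu\in\Theta_v$, we have $n_f\le1+v/\delta^2$. For the sample mean, $n_f\le1+F/\delta$. Theorem 2 and Remark 1 give the upper bounds, and Theorem 3 gives the lower bounds.

For the corollary, note that $\max_ib_i^2F_i\le F\le\sum_ib_i^2F_i$. Hence $\sum_iC_i\asymp F/\delta\to\infty$. Since $\mathrm{tr}(\Sigma_i^4)\le\lambda_{\max}(\Sigma_i)^2F_i^2$, condition (A-ii) and the triangle inequality give $H=o(F)$. At $n_i=C_i$ we have $K\le\delta^2/z_{\alpha/2}^2$, so (A-iii) gives $\mu^T\Sigma\mu=o(F\delta)$. Thus the bound of Theorem 4, with $v=\mu^T\Sigma\mu$, is $o(F/\delta)$. □

*Proof of Theorem 5* Let $f_n$ keep the $s$ coordinates of the sample mean that are largest in absolute value. Let $\xi$ be the error of the sample mean. For $\mu\in\Theta^{(s)}$ we have $\|f_n-\mu\|^2\le2\xi^T(f_n-\mu)$, and so
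$$\|f_n-\mu\|^2\le4\max_{|J|\le2s}\sum_{j\in J}\xi_j^2.$$
A union bound on $\chi^2$ tails gives $\rho_n\lesssim\sigma^4s\log(ep/s)/n$. Theorem 2 now yields the upper bound.

For the lower bound, take $\sigma=1$. Theorem 3 gives the term $B$. This settles the case $s<s_0$ for any fixed $s_0=s_0(\alpha)$, since then $s\log(ep/s)\lesssim p^{1/2}$. So let $s\ge s_0$, and let $n=\lceil\sup_{\Theta^{(s)}}E(N)/\eta\rceil$.

Put $w=\eta s/(2p)$ and $a=\{2\log(1/w)\}^{1/2}>1$. Let $\nu=n^{-1/2}\theta$, where the $\theta_j$ independently take the values $0$, $a$, $a+1$ with probabilities $1-2w$, $w$, $w$. Then $\nu\in\Theta^{(s)}$ with probability at least $1-\eta$. Under the joint law, therefore,
$$P(N\le n,\ \nu\in R)\ge1-\alpha-2\eta.$$

Given $\mathcal D$, the $\theta_j$ are independent, and the law of $\theta_j$ depends only on $Z_j=n^{1/2}\bar y_{(j)}$, the scaled $j$th coordinate of $\bar y$. Let $m_j$ be the smallest of its three posterior probabilities, and let $\phi$ be the standard normal density. On $Z_j\in[a-1,a]$, each of the three joint densities of $(\theta_j,Z_j)$ is at least $w\phi(2)$. Hence $Em_j\ge w\phi(2)$. The $m_j$ are i.i.d. with values in $[0,1]$. For large $s_0$, Chebyshev's inequality gives $\sum_jm_j\ge\eta\phi(2)s/4$ with probability at least $1-\eta$.

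Write $n\|c-\nu\|^2=\sum_jX_j$, where $X_j=(\theta_j-n^{1/2}c_j)^2$. By Lemma 3, no interval of length $a/2$ contains all three possible values of $X_j$.

We use the Kolmogorov–Rogozin inequality (Rogozin 1961). Suppose that the $X_j$ are independent and that each $X_j$ gives mass at most $1-m_j$ to every interval of length $t$. Then $\sum_jX_j$ gives mass at most $M_2(\sum_jm_j)^{-1/2}$ to every such interval, where $M_2$ is an absolute constant.

Apply this given $\mathcal D$, and cover an interval of length $2n\delta$ by intervals of length $a/2$. We obtain
$$1/2\le1-\alpha-3\eta\lesssim(1+4n\delta/a)\,s^{-1/2}.$$
For large $s_0$, this gives $n\delta\gtrsim as^{1/2}\ge\{s\log(ep/s)\}^{1/2}$. □

*Proof of Theorem 6* Choose $f_n$ with maximal risk at most $2r_n(\Theta)$. Since $r_n(\Theta)$ is nonincreasing, $n_f\le2n_\Theta$ on $\Theta$. Theorem 2 gives the upper bound.

For the lower bound, Theorem 3 again gives the term $B$. Let $n=\lceil\sup_\Theta E(N)/\eta\rceil$ and $\Lambda=2\log(2p/\eta)$. Fix $\beta\in\Theta$. Take $\mu^0=0$, let the $e_j$ be the coordinate vectors, and define $q_j$ by
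$$q_j/(1-q_j)=\min\{n\beta_j^2/\sigma^2,\ 1\}/\Lambda.$$
By the Gaussian tail bound, $|\nu_j|\le|\beta_j|$ for all $j$ with prior probability at least $1-\eta$. Hence $Q_q(N\le n)\ge1-2\eta$, and Lemma 2 gives
$$\sigma^2\sum_j\min\{\beta_j^2,\ \sigma^2/n\}\lesssim\Lambda n\delta^2.$$
By Donoho and Johnstone (1994), soft thresholding has risk at $\beta$ at most
$$(2\log p+1)\Big[\sigma^2/n+\sum_j\min\{\beta_j^2,\ \sigma^2/n\}\Big].$$
Theorem 3(i) gives $\sigma^2\le H\lesssim n\delta$. Therefore $\sigma^2r_n(\Theta)\lesssim\Lambda^2n\delta^2$. By the monotonicity of $r_n(\Theta)$, it follows that $n_\Theta\lesssim\Lambda^2n$. □

*Proof of Theorem 7* For the upper bound, compute a nearly minimax $f$ from the first $n$ observations. Project it onto a ball of large fixed radius around their mean. This makes all its moments finite at every $\nu$. It raises the maximal risk by an amount that tends to zero as the radius grows. Now use Eq. 2, with $\bar y$ the mean of the other $n$ observations. By Eq. 3, the pair is unbiased and its mean squared error is $\sigma^2E\|f-\mu\|^2/n$.

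For the lower bound, let $(c,L)$ be unbiased with finite mean squared error on $\Theta$. Put $\ell(\nu)=\|c-\nu\|^2-L$ and $\tau=\sigma^2/n$, and let $T$ be the sample mean. Fix $\mu\in\Theta$, and let
$$\varphi_h(T)=\exp\big[\{h^T(T-\mu)-\|h\|^2/2\}/\tau\big].$$
Since $E_{\mu+h}\ell(\mu+h)=0$,
$$E_\mu\{\ell(\mu)\varphi_h\}=E_{\mu+h}\{2(c-\mu)^Th-\|h\|^2\}=E_{\mu+h}(2c-T-\mu)^Th.$$
Thus the identity
$$E_\mu\{\ell(\mu)\varphi(T)\}=\tau\,E_\mu(2c-T-\mu)^T\nabla\varphi(T)\tag{9}$$
holds for every $\varphi=\varphi_h$. These functions span a dense subspace of the Gaussian Sobolev space $W^{1,2}$, and both sides are continuous on that space. So Eq. 9 holds for every Lipschitz $\varphi$.

Take a prior with finite support in $\Theta$. Let $m(T)$ be the posterior mean and $b=E\|\mu-m(T)\|^2$ the Bayes risk. For $\mu$ in the support, let $\varphi^{(\mu)}(T)$ be the logarithm of the posterior probability of $\mu$. Then $\tau\nabla\varphi^{(\mu)}=\mu-m(T)$, which is bounded.

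Insert $\varphi^{(\mu)}$ in Eq. 9 and average over the prior. Since $\mu-m(T)$ has conditional mean zero given the data,
$$E\{\ell(\mu)\varphi^{(\mu)}(T)\}=E(2c-T-\mu)^T\{\mu-m(T)\}=-b.$$
The Gaussian Poincaré inequality gives $\mathrm{Var}_\mu\,\varphi^{(\mu)}\le E_\mu\|\mu-m(T)\|^2/\tau$. Since $E_\mu\ell(\mu)=0$, Schwarz's inequality yields $b^2\le E\{\ell(\mu)^2\}\,b/\tau$. Hence
$$\sup_{\mu\in\Theta}E_\mu\ell(\mu)^2\ge\tau b.$$

It remains to show that the supremum $b^*$ of $b$ over such priors is at least $r_n(\Theta)$. Fix $\epsilon>0$ and $\mu'\in\Theta$. By the minimax theorem, each finite subset of $\Theta$ admits an estimator with risk at most $b^*+\epsilon$ on it. For each $\mu$, the estimators with risk at most $b^*+\epsilon$ at $\mu$ form a convex set in $L^2(P_{\mu'})$, which is closed by Fatou's lemma. The set for $\mu=\mu'$ is bounded, and hence weakly compact. By the finite intersection property, one estimator has risk at most $b^*+\epsilon$ on all of $\Theta$. □
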